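\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\A{\mathbf A}\def\BB{\mathbf B}\def\DD{\mathbf D}\def\HH{\mathbf H}
\def\I{\mathbf I}\def\M{\mathbf M}\def\PPP{\mathbf P}\def\QQ{\mathbf Q}
\def\SS{\mathbf S}\def\T{\mathbf T}\def\U{\mathbf U}\def\V{\mathbf V}
\def\W{\mathbf W}\def\Y{\mathbf Y}
\def\x{\mathbf x}\def\y{\mathbf y}\def\uu{\mathbf u}\def\vv{\mathbf v}
\def\OO{{\cal O}}\def\eps{\varepsilon}
\def\diag{\text{diag}\,}

\begin{document}

\begin{frontmatter}
\title{Singular values of blown up matrices\\ under noise of bounded variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bolla, Friedl and Kr\'amli proved that independent, centered, uniformly
bounded noise almost surely moves the singular values of an $m\times n$ blown
up matrix by $\OO(\sqrt{m+n})$. We bound only the variances of the entries,
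which may have different distributions, and prove that the displacement is
almost surely at most $R+C+o(\sqrt{m+n})$. Here $R$ and $C$ are the largest
Euclidean lengths of a row and of a column of the noise. The coefficient 1 is
best possible. If the pattern is fixed, the blocks have comparable sizes and
$\log(m+n)=o(\min\{m,n\})$, then $R+C=\OO(\sqrt{m+n})$ is necessary as well as
sufficient for the conclusion of their theorem. If, in addition, the pattern
has no zero row or column, dividing the noisy matrix by its row and column
lengths yields a spectral gap of the full order, however large $R$ and $C$
are. The main tool is a pathwise form of Seginer's norm inequality for entries
that need not be identically distributed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Two-way classification of a data matrix rests on a gap between a few large
singular values and the remaining ones. Bolla, Friedl and Kr\'amli~\cite{BFK}
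established such a gap for a blown up matrix $\BB$ of rank $r$ observed with a
Wigner-noise $\W$, that is, a matrix of independent, centered, uniformly
bounded entries. Let $s_1\ge s_2\ge\dots$ and $z_1\ge z_2\ge\dots$ be the
singular values of $\BB$ and of $\A=\BB+\W$. Their main theorem states that
almost surely
\begin{equation}\label{old}
 |z_i-s_i|=\OO(\sqrt{m+n})\quad(i\le r),\qquad z_{r+1}=\OO(\sqrt{m+n}),
\end{equation}
whereas $s_1,\dots,s_r$ have order $\sqrt{mn}$. Our aim is to treat every
noise with independent centered entries of bounded variance, to find the best
constant for $z_{r+1}$, and to decide exactly when (\ref{old}) holds. We begin
with the definitions.

\begin{defn}
A real $m\times n$ random matrix $\W$ is an {\em $L^2$-noise} if its entries
are independent, $\EE w_{ij}=0$ and $\EE w_{ij}^2\le\sigma^2$, where
$\sigma>0$ does not depend on $m,n$. We put
$$
 R_i^2=\sum_j w_{ij}^2,\quad C_j^2=\sum_i w_{ij}^2,\quad
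 R=\max_i R_i,\quad C=\max_j C_j,\quad N=\max\{m,n\}.
$$
\end{defn}

The distributions may depend on $i,j,m,n$. Thus heavy-tailed entries are
allowed, and so are standardized 0-1 entries of any sparsity.

\begin{defn}
Fix an $a\times b$ {\em pattern matrix} $\PPP$ of rank $r\ge1$ with entries in
$[0,1]$. Split $m$ rows into classes of sizes $m_1,\dots,m_a\ge1$ and $n$
columns into classes of sizes $n_1,\dots,n_b\ge1$. The {\em blown up matrix}
$\BB$ equals $p_{kl}$ throughout block $(k,l)$.
\end{defn}

\begin{defn}
We use two growth conditions.
\begin{description}
\item[GC1] For a constant $c>0$, all $m_k\ge cm$ and all $n_l\ge cn$.
\item[GC2$'$] $\log N/\min\{m,n\}\to0$ as $m,n\to\infty$.
\end{description}
\end{defn}

Condition {\it GC1} is taken from~\cite{BFK}. Condition {\it GC2$'$} is weaker
than the polynomial condition {\it GC2} imposed there on correspondence
matrices.

\begin{defn}
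A property holds {\em almost surely} if, with probability 1, it holds for all
pairs $(m,n)$ under consideration with $m$ and $n$ large enough. Matrices of
different sizes may depend on each other in any way.
\end{defn}

At most $2N$ pairs share a given value of $N$. By the Borel--Cantelli lemma, a
failure probability $\OO(N^{-3})$ therefore suffices for an almost sure
statement. Under {\it GC2$'$}, so does a failure probability
$\OO(Ne^{-\eps\min\{m,n\}})$ with fixed $\eps>0$.

Much is known about the spectral norm $\|\W\|$ under further assumptions. For
the corners of one infinite i.i.d.\ array, with $m/n$ tending to a positive
limit, $\|\W\|\sim\sigma(\sqrt m+\sqrt n)$ almost surely if the variance is
$\sigma^2$ and the fourth moment is finite~\cite{YBK}. The fourth moment is
necessary~\cite{BSY}. It also enters Lata{\l}a's bound for non-identical
distributions~\cite{La}. Seginer~\cite{Se} proved $\EE\|\W\|\le K\,\EE(R+C)$
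for centered i.i.d.\ entries, with an unspecified absolute constant $K$. The
same holds for Gaussian entries with arbitrary variances~\cite{LHY}.

For symmetrically distributed entries, conditioning on their absolute values
in the inequality of Bandeira and van Handel~\cite{BH} gives a bound of the
form
$$
 (1+\eps)(R+C)+K_\eps\max_{i,j}|w_{ij}|\sqrt{\log N}.
$$
For an $L^2$-noise the second term may dominate. The sharp estimates
of~\cite{BBK,DZ,Tr} also have error terms that grow with the size of the
entries. Our basic estimate has no such term.

\begin{thm}\label{noise}
There are absolute constants $\beta>0$ and $N_0$ such that every $L^2$-noise
with $N\ge N_0$ has the following property with probability at least
$1-N^{-3}$. Whenever $\rho,\kappa\ge0$ satisfy
$\rho\kappa\ge\min\{RC,\sigma^2\sqrt{mn}\}$, and $\DD=\diag(d_i)$,
$\DD'=\diag(d'_j)$ have entries in $[0,1]$ with $d_iR_i\le\rho$ and
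$d'_jC_j\le\kappa$ for all $i,j$, we have
\begin{equation}\label{weighted}
 \|\DD\W\DD'\|^2\le(\rho+\kappa)^2+\sigma^2N^{1-\beta}.
\end{equation}
Here $\rho,\kappa,\DD,\DD'$ may depend on $\W$. In particular,
\begin{equation}\label{norm}
 \max\{R,C\}\le\|\W\|\le\sqrt{(R+C)^2+\sigma^2N^{1-\beta}}.
\end{equation}
\end{thm}

\begin{rem}
Some additive term is needed, as an example of Seginer~\cite{Se} shows. Let
$\W$ be block diagonal with $k\times k$ blocks of random signs, where
$k=\lfloor\sqrt{\log N}\rfloor$. With probability tending to 1 some block is
constant, and then $\|\W\|=k$ while $R+C=2\sqrt k$. Our exponent $\beta$ is
very small, and we make no attempt to optimize it.
\end{rem}

The proof uses non-backtracking walks and the weighted Ihara--Bass
formula~\cite{WF}. This route to norm bounds is due to~\cite{FM,BBK}, and it
was followed for rectangular matrices in~\cite{DZ}. An inequality of the shape
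of (\ref{form}) below appears for sparse matrices in~\cite{ADK}. The exclusion
of small dense subgraphs comes from~\cite{Fr,BLM}; for weighted graphs
see~\cite{SM}. We add two devices that allow entries of all sizes to be
treated together. The first is a bounded nonlinear substitution which replaces
truncation and loses nothing in the constant (Lemma~\ref{subst}). The second
is a weighted condition imposed only on the repeated edges of a walk, which
preserves the cancellation on the other edges (Lemmas~\ref{tame}
and~\ref{moment}).

In Section~\ref{sv} we deduce the main result, Theorem~\ref{main}, which
sharpens (\ref{old}) and gives its converse. Section~\ref{nor} shows that a
normalization restores the gap when (\ref{old}) fails. Sections~\ref{walks}
and~\ref{proof} contain the proof of Theorem~\ref{noise}.

\section{Singular values under an $L^2$-noise}\label{sv}

Write $\BB=\V\,\diag(s_1,\dots,s_r)\U^T$, where $\V$ and $\U$ have $r$
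orthonormal columns. Under {\it GC1} we have $s_1,\dots,s_r=\Theta(\sqrt{mn})$,
see~\cite[Section 2]{BFK}. The columns of $\V$ and $\U$ are constant on the
classes, so $\V\V^T$ and $\U\U^T$ are dominated by the orthogonal projections
onto such vectors. Comparing diagonal entries gives
\begin{equation}\label{flat}
 \|\V_{i*}\|^2\le\frac1{cm},\qquad\|\U_{j*}\|^2\le\frac1{cn}.
\end{equation}
Here and below, $\M_{i*}$, $\M_{*j}$ and $s_k(\M)$ denote the $i$th row, the
$j$th column and the $k$th largest singular value of a matrix $\M$.

\begin{thm}\label{main}
Let $\A=\BB+\W$, where $\BB$ is a blown up matrix and $\W$ is an $L^2$-noise.
The following statements hold almost surely.
\begin{description}
\item[(i)] Without any growth condition,
$$
 \max\Big\{\max_{i\le r}|z_i-s_i|,\ z_{r+1}\Big\}
 \le R+C+\sigma N^{(1-\beta)/2}.
$$
\item[(ii)] Under {\it GC1}, for $i\le r$,
$$
 |z_i-s_i|=\OO\left(\Big(1+\frac{(R+C)^2}{m+n}\Big)
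 \Big(\sqrt{\log N}+\frac{m+n}{\sqrt{mn}}\Big)\right).
$$
\item[(iii)] Under {\it GC1} and {\it GC2$'$},
$$
 \min\{R+C,\sqrt{mn}\}=\OO(z_{r+1}+\sqrt{m+n}).
$$
\end{description}
The implied constants depend only on $\PPP$, $c$ and $\sigma$.
\end{thm}

\begin{pf}
(i) This follows from (\ref{norm}) and Weyl's inequality
$|z_i-s_i|\le\|\W\|$.

(ii) Put $\zeta=\|\V^T\W\U\|$. We first check the deterministic estimate
\begin{equation}\label{second}
 |z_i-s_i|\le\zeta+2\|\W\|^2/s_i\qquad(i\le r).
\end{equation}
By Weyl's inequality we may assume $\|\W\|\le s_i/2$. Decompose
$\HH=\left(\begin{smallmatrix}0&\A\\ \A^T&0\end{smallmatrix}\right)$ with
respect to the direct sum of the ranges of $\V$ and $\U$ and its orthogonal
complement. The $i$th largest eigenvalue of $\HH_{11}$ is $s_i(\V^T\A\U)$,
which is within $\zeta$ of $s_i$. Also $\|\HH_{12}\|,\|\HH_{22}\|\le\|\W\|$.
Interlacing gives $z_i\ge s_i-\zeta$. On the other hand,
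$$
 \HH\preceq\Big(\HH_{11}+\frac{2\|\W\|^2}{s_i}\I\Big)\oplus
 \Big(\HH_{22}+\frac{s_i}2\I\Big),
$$
and the second summand has no eigenvalue above $s_i$. This proves
(\ref{second}).

Let $\vv,\uu$ be columns of $\V,\U$, and put $\xi_{ij}=v_iu_jw_{ij}$. Since
$e^{x-x^2/2}\le1+x+x^2/2$ for real $x$, independence gives
$$
 \EE\exp\Big(\lambda\sum\xi_{ij}-\frac{\lambda^2}2\sum\xi_{ij}^2\Big)
 \le e^{\lambda^2\sigma^2/2}.
$$
By (\ref{flat}),
$\sum\xi_{ij}^2\le\min\{mR^2,nC^2\}/(c^2mn)\le(R+C)^2/(c^2N)$. Markov's
inequality with $\lambda=\pm\sqrt{\log N}$ shows that, with probability at
least $1-2N^{-3}$,
$$
 |\vv^T\W\uu|\le\sqrt{\log N}
 \Big(3+\frac{\sigma^2}2+\frac{(R+C)^2}{2c^2N}\Big).
$$
Apply this to the $r^2$ entries of $\V^T\W\U$, and insert the result and
(\ref{norm}) into (\ref{second}).

(iii) Put $z=z_{r+1}$. If $z>s_r/4$ the claim is clear, so let $z\le s_r/4$.
Call row $i$ good if $R_i^2\le8\sigma^2n$ and $\|\W_{i*}\U\|^2\le8\sigma^2r$.
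The rows are good independently, each with probability at least $3/4$. By
Hoeffding's inequality, except with probability $ae^{-cm/8}$, at least half
of every class is good.

Let the subscript $G$ denote restriction to the good rows. Then
$\BB_G^T\BB_G\succeq\frac12\BB^T\BB$, $\|\W_G\U\|=\OO(\sqrt m)$ and
$\|\W_G\|=\OO(\sqrt{mn})$. Choose $\M$ of rank at most $r$ with
$\|\A-\M\|=z$. For large $m,n$,
$$
 s_r(\M_G\U)\ge\frac{s_r}{\sqrt2}-\OO(\sqrt m)-z\ge\frac{s_r}3,
 \qquad\|\M_G\|=\OO(\sqrt{mn}).
$$
In particular $\M$ has rank $r$. Let the columns of $\Y$ be an orthonormal
basis of its row space. From $\M_G\U=(\M_G\Y)(\Y^T\U)$ we get
$s_r(\Y^T\U)\ge\alpha$, where $\alpha>0$ depends only on $\PPP,c,\sigma$.
Hence $\|\M_{i*}\U\|\ge\alpha\|\M_{i*}\|$ for {\em every} row $i$. As
$\|\M_{i*}-\W_{i*}\|\le\sqrt n+z$, it follows that
\begin{equation}\label{row}
 \alpha(R_i-\sqrt n-z)\le\|\W_{i*}\U\|+\sqrt n+z.
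\end{equation}

Put $\eps=c\alpha^2/4$ and $L=\sigma\sqrt{2/\eps}$. By the inequalities of
Chebyshev and Hoeffding, except with probability $me^{-\eps^2n/2}$, each row
has at most $\eps n$ entries with $|w_{ij}|>L$. Then (\ref{flat}) gives
$$
 \|\W_{i*}\U\|\le\frac1{\sqrt{cn}}\sum_j|w_{ij}|
 \le\frac{Ln+\sqrt{\eps n}\,R_i}{\sqrt{cn}}
 =L\sqrt{n/c}+\frac\alpha2R_i.
$$
Together with (\ref{row}) this yields $R=\OO(z+\sqrt n)$. Transposition yields
$C=\OO(z+\sqrt m)$. The exceptional probabilities are summable under
{\it GC2$'$}.
\qed
\end{pf}

\begin{cor}
Under {\it GC1} and {\it GC2$'$}, outside an event of probability zero,
(\ref{old}) holds if and only if $R+C=\OO(\sqrt{m+n})$. In that case
$$
 |z_i-s_i|=\OO\Big(\sqrt{\log N}+\frac{m+n}{\sqrt{mn}}\Big)\qquad(i\le r).
$$
\end{cor}

\begin{pf}
Use Theorem~\ref{main} and the fact that $\sqrt{mn}/\sqrt{m+n}\to\infty$.
\qed
\end{pf}

\begin{rem}
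A Wigner-noise bounded by $K$ has $R+C\le K(\sqrt n+\sqrt m)$, so (i) contains
(\ref{old}). For random signs $R+C=\sqrt n+\sqrt m$. If $m/n$ has a positive
finite limit, the Marchenko--Pastur law then gives
$z_{r+1}\ge s_{2r+1}(\W)\ge(1-o(1))(R+C)$. Thus the coefficient 1 in (i)
cannot be lowered at any such aspect ratio. For bounded noise the order in
(ii) already follows from O'Rourke, Vu and Wang~\cite[Theorem 23]{OVW}; see
also~\cite{BS} for the fluctuations of the protruding values. What (ii) adds
is the weaker hypothesis.
\end{rem}

\section{Normalized matrices and classification}\label{nor}

By Theorem~\ref{main}(iii), a single long row can spoil the gap. The following
transformation repairs this and requires no parameters. Let $\A^\circ$ have
the entries
$$
 a^\circ_{ij}=\frac{a_{ij}}{\|\A_{i*}\|\,\|\A_{*j}\|}.
$$
For a 0-1 matrix this is exactly the correspondence transformation studied
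in~\cite{BFK}.

Let $\y_1,\dots,\y_r$ be the leading left singular vectors of $\A^\circ$, and
let $\y^i$ be the $i$th row of $(\y_1,\dots,\y_r)$. We represent row $i$ of
$\A$ by $\|\A_{i*}\|\y^i$ and give it the weight $\|\A_{i*}\|^{-2}$. The sum
of the inner variances of the row classes $A_1,\dots,A_a$ is then
$$
 S_a^2=\min_{\mathbf c_1,\dots,\mathbf c_a}\sum_{k=1}^a\sum_{i\in A_k}
 \|\A_{i*}\|^{-2}\,\big\|\,\|\A_{i*}\|\y^i-\mathbf c_k\big\|^2 .
$$
The quantity $S_b^2$ is defined in the same way for the columns.

\begin{thm}\label{normalized}
Let $\W$ be any $L^2$-noise, suppose that $\PPP$ has no zero row or column,
and assume {\it GC1} and {\it GC2$'$}. Then almost surely $\A^\circ$ is well
defined, the $r$ largest singular values of $\sqrt{mn}\,\A^\circ$ are
$\Theta(\sqrt{mn})$, the others are $\OO(\sqrt{m+n})$, and
$S_a^2+S_b^2=\OO(\frac{m+n}{mn})$.
\end{thm}

\begin{pf}
Let $p$ be the least positive entry of $\PPP$. Every row of $\A$ has at least
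$cn$ entries of mean at least $p$. By Cantelli's inequality, each of them
exceeds $p/2$ with probability at least $p^2/(p^2+4\sigma^2)$. The columns
behave likewise. Hoeffding's inequality and {\it GC2$'$} give a constant
$0<\alpha\le1$ such that almost surely
$$
 d_i:=\frac{\alpha\sqrt n}{\|\A_{i*}\|}\le1,\qquad
 d'_j:=\frac{\alpha\sqrt m}{\|\A_{*j}\|}\le1\qquad\text{for all }i,j.
$$
With these diagonal entries, $\alpha^2\sqrt{mn}\,\A^\circ=\DD\A\DD'$. Since
$R_i\le\|\A_{i*}\|+\sqrt n$, we have $d_iR_i\le2\sqrt n$, and similarly
$d'_jC_j\le2\sqrt m$. Theorem~\ref{noise} with $\rho=(2+\sigma)\sqrt n$ and
$\kappa=(2+\sigma)\sqrt m$ gives $\|\DD\W\DD'\|=\OO(\sqrt{m+n})$.

Almost surely, at least half of the rows in each class have
$R_i\le2\sigma\sqrt n$, and hence $d_i\ge\alpha':=\alpha/(1+2\sigma)$.
Therefore $s_r(\DD\V)\ge\alpha'/\sqrt2$, and in the same way
$s_r(\DD'\U)\ge\alpha'/\sqrt2$. So $\DD\BB\DD'$ has rank $r$, and its non-zero
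singular values lie between $\alpha'^2s_r/2$ and $s_1$. Weyl's inequality
proves the statement on singular values.

Finally, $S_a^2$ is the sum of the squared distances of $\y_1,\dots,\y_r$ from
the subspace $\{\DD\x:\x\text{ is constant on the classes}\}$. This subspace
contains the range of $\DD\BB\DD'$. The singular vector equation therefore
bounds each distance by $\|\DD\W\DD'\|/s_r(\DD\A\DD')$. The same argument
applies to $S_b^2$.
\qed
\end{pf}

Reweighting rows to restore concentration was introduced for random graphs
in~\cite{LLV}. For a square i.i.d.\ matrix of finite variance, the norm can be
reduced to order $\sqrt n$ by setting a suitable small submatrix to
zero~\cite{RV,JSS}. For the simpler rule of removing the longest rows and
columns, Rebrova~\cite{Re} obtained the order $\sqrt{n\log\log n}$ when the
entries are i.i.d.\ and symmetrically distributed. Theorem~\ref{noise} removes
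the iterated logarithm and both of these assumptions.

\begin{cor}
Let $\W$ be an $n\times n$ $L^2$-noise and fix $0<\eps<1$. Replace its
$\lceil\eps n\rceil$ longest rows and its $\lceil\eps n\rceil$ longest columns
by zeros. The resulting matrix almost surely has norm at most
$3\sigma\sqrt{n/\eps}$. If all entries have one distribution, independent of
$n$, the norm is almost surely at most $(2+o(1))\sigma\sqrt n$.
\end{cor}

\begin{pf}
Take $\rho=\kappa=\sigma\sqrt{2n/\eps}$. A given row or column is longer than
$\rho$ with probability at most $\eps/2$. By Hoeffding's inequality, almost
surely all such rows and columns are removed. Now apply (\ref{weighted}) with
0-1 diagonal matrices. In the second case, the weak law of large numbers
allows $\rho=\kappa=(1+\delta)\sigma\sqrt n$ for any fixed $\delta>0$.
\qed
\end{pf}

\section{Non-backtracking walks with random weights}\label{walks}

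We work in the complete bipartite graph with $N$ vertices on each side. Its
edges are the positions of an $N\times N$ matrix, and a subgraph is identified
with its edge set. {\em All walks are non-backtracking}: no step reverses the
preceding one.

Given edge weights $h_e$, let $h(F)=\prod_{e\in F}h_e$. For a walk $\gamma$,
let $h(\gamma)$ be the product of the weights along $\gamma$, with
multiplicity. A walk of length zero has weight 1. The {\em excess} $\chi(F)$
of a connected graph is its number of edges minus its number of vertices. It
is at least $-1$, and it does not increase on passing to a connected subgraph.

In this section $K,K_1,K_2,K_3$ are absolute constants, and $\ell$ is an
integer larger than a suitable absolute constant. We fix a deterministic
$N\times N$ matrix $\QQ=(q_e)$ with
\begin{equation}\label{Q}
 0\le q_e\le\ell/N,\qquad\|\QQ\|\le1.
\end{equation}

A {\em marked graph} $(F,x,y)$ is a connected graph with $1\le|F|\le2\ell$ and
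two possibly equal vertices $x,y$, in which all other vertices have degree at
least 2. Its {\em nodes} are $x$, $y$ and the vertices of degree at least 3.
Since $\sum_v(\deg v-2)=2\chi$, the number $p$ of nodes is at most $2\chi+4$.
The edges split into $p+\chi\le3\chi+4$ {\em chains}. These are paths,
possibly closed, whose ends are nodes and whose inner vertices are not.

\begin{lem}\label{count}
The sum of $q(F)$ over all marked graphs of excess $\chi$ is at most
$\ell^{K_1(\chi+2)}N^{-\chi}$.
\end{lem}

\begin{pf}
Let $\widetilde\QQ=\left(\begin{smallmatrix}0&\QQ\\ \QQ^T&0
\end{smallmatrix}\right)$. Its norm is at most 1, and its columns have length
at most $\ell/\sqrt N$. Hence every entry of $\widetilde\QQ^k$ is at most
$\ell^2/N$ for $k\ge2$. By (\ref{Q}) this also holds for $k=1$. So $\ell^2/N$
bounds the total weight of the chains with given ends and given length.

For fixed $p$, there are at most $(2N)^pp^2$ choices of the nodes and marks,
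and at most $(2\ell p^2)^{p+\chi}$ choices of the ends and lengths of the
chains. The contribution of this $p$ is at most
$2^pp^2(2\ell^3p^2)^{p+\chi}N^{-\chi}$. Sum over
$p\le\min\{2\ell+1,2\chi+4\}$.
\qed
\end{pf}

Given weights $g_e\ge0$, call an edge set $F$ {\em $g$-tame} if, for every
vertex $x$, the walks in $F$ that start at $x$ have total weight at most
$\ell^2$. Walks of all lengths are counted. Tameness depends only on the
weights in $F$, and it is preserved when they decrease.

\begin{lem}\label{tame}
Let the $g_e\in[0,0.34]$ be independent with $\EE g_e^2\le q_e$. With
probability at least $1-\ell^{K_2}N^{-4}$, every set of at most $\ell$ edges
is $g$-tame.
\end{lem}

\begin{pf}
Put $\delta=\ell^{-30}$. Since $\EE g(H)^2\le q(H)$, Lemma~\ref{count} and
Markov's inequality show that, except with probability
$\delta^{-30}\ell^{6K_1}N^{-4}$,
\begin{equation}\label{sparse}
 g(H)<\delta^{15}
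\end{equation}
for every connected $H$ with $|H|\le\ell$, excess 4 and minimum degree at
least 2. Assume this, and fix $F$ with $|F|\le\ell$ and a vertex $x$. Call a
walk {\em heavy} if its weight is at least $\delta$. Let $F_x$ be the
connected graph formed by the heavy walks in $F$ that start at $x$.

We claim that $\chi(F_x)\le3$. Take a shortest-path spanning tree of $F_x$
rooted at $x$, for the edge lengths $\log(1/g_e)$. Every tree path from $x$
has weight at least $\delta$, and so has every edge of $F_x$. If
$\chi(F_x)\ge4$, choose five edges outside the tree and add the ten tree paths
from $x$ to their ends. This graph is connected, has excess 4, and has weight
at least $\delta^{15}$. Deleting leaves repeatedly gives a graph that violates
(\ref{sparse}). The claim follows.

Next we show that $F_x$ has at most $K(5/2)^k$ walks of length $k$ from $x$ to
a given vertex $y$. This is clear for a tree. Otherwise, repeated deletion of
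leaves produces the core of $F_x$. The other edges form trees, each attached
to the core at one vertex, and a walk that steps from the core into such a
tree cannot return. Thus at most one walk from $x$ to $y$ uses no edge of the
core. Every other walk is determined by its part in the core, whose starting
vertex and length are prescribed.

In the core all degrees are at least 2 and $\sum_v(\deg v-2)\le6$. Any four
consecutive vertices of a walk are distinct, because the graph is bipartite.
Their values of $\deg v-1$ have sum at most 10, and hence product at most
$(5/2)^4$. A uniformly random non-backtracking walk in the core therefore
follows any given walk of length at most $k$ with probability at least
$8^{-4}(2/5)^k$. This proves the bound on the number of walks.

Since $\frac52\cdot0.34^{0.9}<0.95$, summing over $k$ and over the at most
$\ell+1$ choices of $y$ gives, with a larger $K$,
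\begin{equation}\label{heavy}
 \sum_{\gamma\text{ heavy, in }F,\text{ from }x}g(\gamma)^{0.9}\le K\ell .
\end{equation}
Call a walk {\em critical} if it is not heavy but becomes heavy when its last
step is removed. By (\ref{heavy}), the critical walks in $F$ from any given
vertex have total weight at most
$\delta^{0.1}\cdot\ell\cdot K\ell\le1/2$. Every walk is a concatenation of
$j\ge0$ critical walks and one heavy walk. So the walks in $F$ from $x$ have
total weight at most $\sum_{j\ge0}2^{-j}K\ell\le\ell^2$.
\qed
\end{pf}

The {\em non-backtracking matrix} $\T(h)$ is indexed by the $2N^2$ directed
edges. Its entry in row $(x,y)$ and column $(y,v)$ is $h_{yv}$ if $v\ne x$.
All its other entries are zero.

\begin{lem}\label{moment}
Let the $h_e\in[-1,1]$ be independent, with $|\EE h_e|\le q_e$ and
$\EE h_e^2\le q_e$. Let $\Omega$ be the event that all sets of at most $\ell$
edges are $|h|$-tame. If $\ell^{K_3}\le N$, then the Frobenius norm satisfies
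$$
 \EE\big(\mathbf 1_\Omega\|\T(h)^\ell\|_{\rm F}^2\big)\le4N^6.
$$
\end{lem}

\begin{pf}
An entry of $\T(h)^\ell$ has the form $X=\sum_{\gamma\in\Gamma}h(\gamma)$,
where $\Gamma$ is a deterministic family of walks of length $\ell$ between
fixed vertices $x$ and $y$. It suffices to prove
$\EE(\mathbf 1_\Omega X^2)\le N^2$.

The {\em type} of $\gamma$ is the pair $(F,J)$, where $F$ is the set of edges
it uses and $J$ is the set of edges it uses at least twice, in either
direction. Then $(F,x,y)$ is a marked graph. The walk can neither turn back
nor stop inside a chain, so it is a concatenation of complete traversals of
chains.

Call the first two traversals of each chain {\em early}. Their number is
determined by the type and is at most $6\chi(F)+8$. Their joint weight is
$h(F)h(J)$. The walk begins with an early traversal, and each early traversal
is followed by a walk in $J$, possibly of length zero, made of later
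traversals. Hence the walks in $\Gamma$ of type $(F,J)$ contribute
$h(F)h(J)\Phi_{F,J}$ to $X$, where $\Phi_{F,J}$ is a polynomial in
$(h_e)_{e\in J}$.

An early traversal can be chosen in at most $2\ell$ ways. If $J$ is tame, the
walks in $J$ that can follow it have total absolute weight at most $\ell^2$.
So $\Psi_{F,J}=\Phi_{F,J}\mathbf 1\{J\text{ is $|h|$-tame}\}$ depends only on
$(h_e)_{e\in J}$, and it always satisfies
\begin{equation}\label{Psi}
 |\Psi_{F,J}|\le(2\ell^3)^{6\chi(F)+8}.
\end{equation}
On $\Omega$ the entry $X$ equals
$\widetilde X=\sum_{(F,J)}h(F)h(J)\Psi_{F,J}$. Therefore
$\EE(\mathbf 1_\Omega X^2)\le\EE\widetilde X^2$.

Consider the term of $\EE\widetilde X^2$ that belongs to the types $(F,J)$ and
$(F',J')$. With $H=F\cup F'$, the triple $(H,x,y)$ is a marked graph of some
excess $\chi\ge\max\{\chi(F),\chi(F')\}$. Suppose that $h_e$ has exponent 1 in
$h(F)h(J)h(F')h(J')$. Then $e\notin J\cup J'$, so $h_e$ is independent of all
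other factors, including $\Psi_{F,J}\Psi_{F',J'}$. It contributes
$|\EE h_e|\le q_e$. After taking out these factors, use (\ref{Psi}), and use
$\EE|h_e|^k\le q_e$ for the remaining exponents $k\ge2$. The term is at most
$(2\ell^3)^{12\chi+16}q(H)$ in absolute value.

Each of $F,J,F',J'$ is a union of chains of $(H,x,y)$. So a given $H$ arises
from at most $16^{3\chi+4}$ pairs of types. By Lemma~\ref{count},
$$
 \EE\widetilde X^2\le\sum_{\chi\ge-1}\ell^{K(\chi+2)}N^{-\chi}
 =N^2\sum_{j\ge1}\Big(\frac{\ell^K}N\Big)^j\le N^2,
$$
provided that $K_3\ge K+1$.
\qed
\end{pf}

\section{The spectral norm of the noise}\label{proof}

Let $\varphi$ be the odd function given by
$$
 \varphi(\omega)=\frac{\omega(1-\omega)}{1-\omega+\omega^2}
 \quad(0\le\omega\le1),\qquad\varphi(\omega)=0\quad(\omega\ge1).
$$
On $[0,1]$ we have $\omega-\varphi(\omega)=\omega^3/(1-\omega+\omega^2)$ and
$\omega(1-\omega)\le1/4$. Consequently, for all real $\omega$,
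\begin{equation}\label{phi}
 |\varphi(\omega)|\le\min\{|\omega|,1/3\},\qquad
 |\varphi(\omega)-\omega|\le\min\{\omega^2,|\omega|\}.
\end{equation}

\begin{lem}\label{subst}
Let $\W$ be a real $N\times N$ matrix, let $t>0$, and put
$h_e=\varphi(w_e/t)$. If $\T(h)$ has spectral radius less than 1, then for all
real vectors $\x,\y$,
\begin{equation}\label{form}
 2t\,\x^T\W\y\le\sum_i(t^2+R_i^2)x_i^2+\sum_j(t^2+C_j^2)y_j^2 .
\end{equation}
\end{lem}

\begin{pf}
We first reprove the part of the Ihara--Bass formula that is needed. Let the
symmetric matrix $\HH(h)$ act on functions of the vertices by
$$
 (\HH(h)f)(y)=f(y)+\sum_{v\sim y}
 \frac{h_{yv}^2f(y)-h_{yv}f(v)}{1-h_{yv}^2}.
$$
Suppose that $\HH(h)f=0$ with $f\ne0$, and put
$\psi(x,y)=(f(y)-h_{xy}f(x))/(1-h_{xy}^2)$. Then
$\sum_vh_{yv}\psi(y,v)=f(y)$, so $\psi\ne0$. Moreover,
$$
 (\T(h)\psi)(x,y)=f(y)-h_{xy}\psi(y,x)=\psi(x,y),
$$
contrary to the hypothesis. The same argument shows that $\HH(\lambda h)$ is
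nonsingular for $0\le\lambda\le1$. As $\HH(0)=\I$, the matrix $\HH(h)$ is
positive definite. Thus
\begin{equation}\label{bethe}
 0\le\|\x\|^2+\|\y\|^2+\sum_{i,j}
 \frac{h_{ij}^2(x_i^2+y_j^2)-2h_{ij}x_iy_j}{1-h_{ij}^2}.
\end{equation}

We now claim that, for $h=\varphi(\omega)$ and all real $x,y$,
\begin{equation}\label{edge}
 \frac{h^2(x^2+y^2)-2hxy}{1-h^2}\le\omega^2(x^2+y^2)-2\omega xy .
\end{equation}
We may take $\omega\ge0$. Both forms are diagonal in the basis $(1,1)$,
$(1,-1)$, so (\ref{edge}) amounts to
$$
 -\frac h{1+h}\le\omega^2-\omega,\qquad\frac h{1-h}\le\omega^2+\omega .
$$
For $\omega\ge1$ both are clear, because $h=0$. For $\omega\le1$ the first is
an equality. The second follows from
$h/(1-h)=\omega(1-\omega)/(1-2\omega+2\omega^2)$ and
$(1+\omega)(1-2\omega+2\omega^2)=1-\omega+2\omega^3$. Insert (\ref{edge}) with
$\omega=w_{ij}/t$ into (\ref{bethe}) and multiply by $t^2$.
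\qed
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{noise}.}
We may assume $\sigma=1$, and we extend $\W$ by zeros to an $N\times N$
matrix. Fix $0<\beta<1/10$ with $6\beta\max\{K_2,K_3\}\le1$, and let $N$ be
large. Put
$$
 \eta=N^{1/2-\beta},\qquad\ell=\lfloor N^{3\beta}\rfloor,\qquad
 \theta=1+N^{-\beta}/10 .
$$
Let $\SS$ be the matrix with entries
$\EE\big(w_e^2\mathbf 1\{|w_e|\le N^{3/4}\}\big)$. Then $\|\SS\|\le\sqrt{mn}$,
and $t_0:=\|\SS\|^{1/2}+\eta\le2\sqrt N$.

{\em Step 1: the matrix $\QQ$.} Define
$$
 q_e=\theta^2\,\EE\min\{w_e^2/t_0^2,\ |w_e|/t_0\}.
$$
Then $q_e\le\theta^2/\eta^2\le\ell/N$. Since
$\EE(|w_e|\mathbf 1\{|w_e|>N^{3/4}\})\le N^{-3/4}$, and the norm is monotone
on nonnegative matrices,
$$
 \theta^{-2}\|\QQ\|\le\frac{\|\SS\|}{t_0^2}+\frac{N^{1/4}}{t_0}
 \le1-\frac{\eta-N^{1/4}}{t_0}\le1-\frac{N^{-\beta}}4 .
$$
As $\theta^2\le1+N^{-\beta}/4$, condition (\ref{Q}) holds.

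{\em Step 2: inequality (\ref{form}) for all integers $t\ge t_0$.} The weights
$g_e=\theta\min\{|w_e|/t_0,1/3\}$ satisfy the assumptions of
Lemma~\ref{tame}. Let $\Omega_0$ be the event provided by that lemma. Its
probability is at least $1-N^{-7/2}$.

Fix $t\ge t_0$ and put $h_e=\varphi(w_e/t)$. By (\ref{phi}) and $\EE w_e=0$,
we have $|\theta h_e|\le g_e$ and $|\EE(\theta h_e)|\le q_e$. So
Lemma~\ref{moment} applies to the weights $\theta h_e$, and its event $\Omega$
contains $\Omega_0$. If $\T(h)$ has spectral radius at least 1, then
$\|\T(\theta h)^\ell\|_{\rm F}\ge\theta^\ell$. Lemma~\ref{subst} and Markov's
inequality now give
$$
 \PP\big(\Omega_0\text{ occurs and (\ref{form}) fails}\big)
 \le4N^6\theta^{-2\ell}\le4N^6\exp(-N^{2\beta}/10).
$$
Sum this over the integers $t\in[t_0,N^3]$. For $t>N^3$, inequality
(\ref{form}) is trivial if $\|\W\|_{\rm F}\le N^3$, and this event fails with
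probability at most $N^{-4}$. Altogether, with probability at least
$1-2N^{-7/2}$, (\ref{form}) holds for every integer $t\ge t_0$.

{\em Step 3: comparison of $\|\SS\|$ with $RC$.} Choose deterministic
nonnegative unit vectors with $\x^T\SS\y=\|\SS\|$, and put
$Z_{ij}=x_iy_jw_{ij}^2\mathbf 1\{|w_{ij}|\le N^{3/4}\}$. The matrix
$(w_{ij}^2)$ has row sums at most $R^2$ and column sums at most $C^2$, so its
norm is at most $RC$. Hence $\sum Z_{ij}\le RC$.

The $Z_{ij}$ are independent and nonnegative, with $\sum\EE Z_{ij}=\|\SS\|$
and $\sum\EE Z_{ij}^2\le N^{3/2}$. The inequality $e^{-x}\le1-x+x^2/2$ for
$x\ge0$ and the exponential Markov inequality give
$$
 \PP(RC<\|\SS\|-\eta^2)\le\exp\Big(-\frac{\eta^4}{2N^{3/2}}\Big)
 =\exp\Big(-\frac12N^{1/2-4\beta}\Big).
$$

{\em Step 4: conclusion.} With probability at least $1-N^{-3}$, the conclusion
of Step 2 holds and $\|\SS\|\le RC+\eta^2$. On this event, let
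$\rho,\kappa,\DD,\DD'$ be as in the theorem. Then
$\|\SS\|\le\rho\kappa+\eta^2$, so the integer
$t=\lceil\sqrt{\rho\kappa}+2\eta\rceil$ is at least $t_0$. Applying
(\ref{form}) to $\DD\x$ and $\DD'\y$, we obtain
$$
 2t\,\x^T\DD\W\DD'\y\le(t^2+\rho^2)\|\x\|^2+(t^2+\kappa^2)\|\y\|^2
$$
for all $\x,\y$. Optimizing the ratio of their lengths gives
$$
 \|\DD\W\DD'\|^2\le\frac{(t^2+\rho^2)(t^2+\kappa^2)}{t^2}
 =(\rho+\kappa)^2+\Big(t-\frac{\rho\kappa}t\Big)^2 .
$$
Finally, $0\le t-\rho\kappa/t\le2(t-\sqrt{\rho\kappa})\le6\eta$, and
$36\eta^2\le N^{1-\beta}$. This proves (\ref{weighted}). The choice $\rho=R$,
$\kappa=C$ with identity matrices $\DD,\DD'$ gives the upper bound in
(\ref{norm}). The lower bound holds for every matrix.
\qed
\end{pf*}

\end{document}
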